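# When can the design be ignored? Warped wavelets on ordinary Besov classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with random design, one may sort the observations and threshold their wavelet coefficients as though the points were equispaced. We determine the designs for which this procedure is minimax, up to logarithmic factors, on ordinary balls of $B_{s,\pi,q}$ under $\mathbb L_p$ loss. The design is an arbitrary probability measure on $[0,1]$. If $1/\pi<s\le1$, the procedure is near-minimax for every design. If $s>1+1/\pi$ and $p\ge2$, its rate on the whole ball is decided by its rate at the single function $f(x)=x$, and we give an equivalent condition on the quantile function. Apart from designs which allow only logarithmic rates, it is then near-minimax exactly when it estimates this one function at the rate of the uniform design. The Muckenhoupt condition is neither necessary nor sufficient.

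*Keywords:* Besov spaces; minimax risk; quantile function; random design; warped wavelets; wavelet thresholding

## 1. Introduction

This paper deals with the simplest way of using wavelets on an irregular design: sort the data, forget their positions, and run the equispaced algorithm. Cai and Brown (1999) proved that this is near-minimax on Hölder classes when the design is uniform. For other designs it can be suboptimal, and many corrections exist: see the transformation of Cai and Brown (1998), the interpolations of Hall and Turlach (1997) and Kovac and Silverman (2000), and the design-adapted wavelets of Delouille *et al.* (2004).

Kerkyacharian and Picard (2004) asked which designs require no correction. They viewed the uncorrected algorithm as thresholding in a basis warped by the distribution function $G$ of the design. Under a Muckenhoupt condition they obtained the usual rates, but on classes defined by the regularity of $f\circ G^{-1}$ rather than that of $f$. This line was continued by Chesneau (2007), Kerkyacharian and Picard (2007) and Kulik and Raimondo (2009). To return to the regularity of $f$, one commonly assumes that $G$ is smooth, with a density bounded above and below; see, recently, Kist *et al.* (2026). For degenerate designs and ordinary classes, optimal procedures have been studied by Gaïffas (2009), Antoniadis *et al.* (2014) and Schmidt-Hieber and Zamolodtchikov (2024). These procedures use the positions of the points.

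Our purpose is to answer the question for ordinary Besov balls, with no assumption on the design. The benchmark is the minimax risk of a statistician who knows the design distribution. Two regimes appear.

For smoothness at most one, the design can always be ignored. This holds for singular designs and for densities with arbitrary zeros, however slow the minimax rate.

For higher smoothness, in the range given in the abstract, everything is decided by the function $f(x)=x$. This is reminiscent of the $T(1)$ theorem of David and Journé (1984), although our procedure is nonlinear and the proofs are unrelated. We also prove a rigidity property. If the minimax rate is polynomial but has a smaller exponent than under the uniform design, then ignoring the design costs a further power of $n$.

The main difficulty is necessity. Without a Muckenhoupt condition the warped basis need not be unconditional, so a small risk says little about individual coefficients. We use instead the monotonicity of $G^{-1}$ and an induction on the sample size.

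Section 2 presents the model and the procedure, and Section 3 the condition on the design. The results and some examples are in Section 4. Section 5 derives the theorems from five propositions. These are proved in Sections 6–9, which treat in turn the minimax risk, composition with $G^{-1}$, monotone functions, and the probability bounds.

## 2. Model and estimation procedure

### 2.1. Regression with random design

We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ have law $\mu$ on $[0,1]$, the $\varepsilon_i$ are standard normal, and all these variables are independent. Let $G$ be the distribution function of $\mu$, $\hat G_n$ its empirical version, and
$$H(u)=\inf\{x\in[0,1]:G(x)\ge u\}.$$

### 2.2. The procedure

Fix an integer $r\ge2$. We use the orthonormal basis $\{\phi_{j_0k}\}\cup\{\psi_{jk},\,j\ge j_0\}$ of $\mathbb L_2[0,1]$ of Cohen *et al.* (1993), built from a compactly supported scaling function and wavelet $\psi$ of class $C^r$. It has the following properties, for some $N$.

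- The functions $\phi_{jk},\psi_{jk}$ are supported in intervals of length at most $N2^{-j}$, with bounded overlap at each level. Their derivatives of order $l\le r$ are $O(2^{j(l+1/2)})$.
- The space $V_j$ spanned by the $\phi_{jk}$ contains the polynomials of degree less than $r$. We write $\Pi_j$ for the projection on $V_j$.
- Every function $2^{j/2}\psi(2^j\cdot-k)$, $j\ge j_0$, supported in $[N2^{-j},1-N2^{-j}]$ belongs to the basis.

Sort the data by increasing $X_i$, breaking ties by index. Let $Y$ be the step function equal to the $i$th sorted response on $((i-1)/n,i/n]$. As in Antoniadis *et al.* (1994), put $\hat\beta_{jk}=\int Y\psi_{jk}$. With $t_n=(\log n/n)^{1/2}$ and $2^J\le t_n^{-2}<2^{J+1}$, the estimator is
$$\hat F=\Pi_{j_0}Y+\sum_{j_0\le j<J}\sum_k\hat\beta_{jk}1\{|\hat\beta_{jk}|\ge\kappa t_n\}\psi_{jk},\qquad \hat f=\hat F\circ\hat G_n. \tag{1}$$
This is the unsplit procedure $\hat f''$ of Kerkyacharian and Picard (2004), with boundary-corrected wavelets, cell integrals in place of point values, and the usual finest level. All proofs apply unchanged to soft thresholding.

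### 2.3. Besov balls and risks

Let $1\le p<\infty$, $1\le\pi,q\le\infty$, $1/\pi<s<r$ and $D\ge1$. Put $\sigma=s-1/\pi$. Let $\mathcal B$ be the ball of $B_{s,\pi,q}$ consisting of the continuous $f$ with
$$\|f\|_\infty\le D,\qquad \Big\|\Big(2^{j(\sigma+1/2)}\big\|(\textstyle\int f\psi_{jk})_k\big\|_{l_\pi}\Big)_{j\ge j_0}\Big\|_{l_q}\le D.$$
It contains the function $\iota(x)=x$. Define
$$R_n(f)=(\mathbb E\|\hat f-f\|_p^p)^{1/p},\qquad R_n(\mathcal B)=\sup_{f\in\mathcal B}R_n(f),\qquad M_n=\inf_{\tilde f}\sup_{f\in\mathcal B}(\mathbb E\|\tilde f-f\|_p^p)^{1/p}.$$
The norms refer to Lebesgue measure, and the estimators $\tilde f$ may depend on $\mu$. The exponent of the minimax rate under the uniform design is
$$\alpha=\min\Big\{\frac{s}{2s+1},\ \frac{\sigma+1/p}{2\sigma+1}\Big\}.$$

The constant $\kappa$ is large enough, depending only on $D$, $p$ and the basis, and $n$ is large enough. We write $x\lesssim y$ for $x\le Cy$. We write $x\lessapprox y$ for $x\le C(\log n)^Cy$, or for $x\le C\log^C(2/\tau)\,y$ when the variable is a level $\tau\in(0,1]$. Constants do not depend on $n$, $\tau$ or $f$. They depend on $\mu$ only through the constants in a stated hypothesis. The procedure is *near-minimax* if $R_n(\mathcal B)\lessapprox M_n$.

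## 3. Windows and a condition on the design

Let $I(u,h)=[u-h,u+h]\cap[0,1]$. For a bounded function $F$ and an interval $I$, let $P_IF$ be the projection of $F$ in $\mathbb L_2(I)$ on the polynomials of degree less than $r$. Put $E(F,I)=\|F-P_IF\|_{\mathbb L_2(I)}$. We use freely the equivalence of norms on polynomials of bounded degree. In particular, $P_I$ is bounded in the supremum norm.

**Definition 1.** For $0<\tau\le1$ and $u\in[0,1]$,
$$h_\tau(F,u)=\max\{h\le1:E(F,I(u,h))\le\tau\},\qquad \rho_\tau(F,u)=\tau\,h_\tau(F,u)^{-1/2}.$$
When $F=H$ we write $h_\tau(u)$ and $\rho_\tau(u)$.

This is a variant of the ideal window of Goldenshluger and Nemirovski (1997) and of the adaptive partitions of Birman and Solomyak (1967). The radius $h_\tau$ is nondecreasing in $\tau$ and 1-Lipschitz in $u$. If $h_\tau<1$, the error on the window equals $\tau$. Hence $\rho_\tau(F,u)\lesssim1+\|F\|_\infty$.

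Let $P_{\tau,u}$ be the projection of $F$ on $I(u,h_\tau(F,u))$. We have $|P_{\tau,u}(u)-P_{\tau/2,u}(u)|\lesssim\rho_{\tau/2}(F,u)$. If $F$ is continuous, then $P_{\tau,u}(u)\to F(u)$ as $\tau\to0$, so
$$|F(u)-P_{\tau,u}(u)|\lesssim\bar\rho_\tau(F,u):=\sum_{i\ge0}\rho_{2^{-i}\tau}(F,u). \tag{2}$$

Suppose that $\mu$ has support $[0,1]$. Then $H$ is continuous and $H(G(x))=x$. The measure $\omega=dH$ is the image of Lebesgue measure under $G$. We denote the norm of $\mathbb L_p(\omega)$ by $\|\cdot\|_\omega$.

**Definition 2.** For $a>0$, the design satisfies $(\mathcal W_a)$ if its support is $[0,1]$ and $\|\rho_\tau\|_\omega\lessapprox\tau^{2a}$, that is,
$$\int_0^1h_\tau(G(x))^{-p/2}\,dx\lessapprox\tau^{-p(1-2a)}.$$

Since $E(H,I)\le\omega(I)|I|^{1/2}/2$, and $h_\tau\le2h_\tau(u)$ on the window of $u$, we have
$$\rho_\tau(u)\le\omega\big(I(u,h_\tau(u))\big),\qquad \|\rho_\tau\|_\infty^{1+1/p}\lesssim\|\rho_\tau\|_\omega. \tag{3}$$

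## 4. Performance of the procedure

### 4.1. Minimax properties

**Theorem 1.** *Let $1/\pi<s\le1$ and $1\le p<\infty$. For every design, $R_n(\mathcal B)\lessapprox M_n$, with constants independent of the design.*

**Theorem 2.** *Let $s>1+1/\pi$, $2\le p<\infty$ and $0<a\le\alpha$. For every design, the following are equivalent:*

(i) $R_n(\mathcal B)\lessapprox n^{-a}$;

(ii) $R_n(\iota)\lessapprox n^{-a}$;

(iii) *the design satisfies $(\mathcal W_a)$.*

**Theorem 3.** *Let $s>1+1/\pi$ and $2\le p<\infty$. The procedure is near-minimax if and only if either $(\mathcal W_\alpha)$ holds or $M_n\gtrapprox1$. In the first case, $n^{-\alpha}\lesssim M_n\le R_n(\mathcal B)\lessapprox n^{-\alpha}$.*

The second alternative is degenerate: no estimator then beats a logarithmic rate, and even $\tilde f=0$ is near-minimax. Condition $(\mathcal W_a)$ does not involve the wavelet, so all the bases of Section 2.2 succeed on the same designs. When the procedure is not optimal, Theorem 2 gives the exact exponent of its rate.

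The powers of $\log n$ are not optimized. The implication (iii) $\Rightarrow$ (i) also holds for $1\le p<2$, but we do not prove a converse there. Nor do we classify the designs in the strip $1<s\le1+1/\pi$, which is empty for Hölder classes.

### 4.2. Illustration of the results

*Power densities.* Let $\mu$ have density $(1+\gamma)x^\gamma$, $\gamma>-1$, so that $H(u)=u^b$ with $b=1/(1+\gamma)$. If $b$ is an integer or $b>r$, then $H\in C^r$ and $(\mathcal W_\alpha)$ holds. Otherwise $E(H,I(u,h))\asymp h^{r+1/2}(u+h)^{b-r}$. Integrating, we find that $\|\rho_\tau\|_\omega$ equals, up to a logarithmic factor,
$$\tau^{2r/(2r+1)}+\tau^{2(1+1/p)/(3+\gamma)}.$$
Hence, for $p=2$ and $s>1+1/\pi$,
$$\text{the procedure is near-minimax}\iff\gamma\le\frac{3}{2s}.$$
The Muckenhoupt condition $(\mathcal H_2)$ of Kerkyacharian and Picard (2004) reads $\gamma>-1/2$, so it is neither necessary nor sufficient. For the density $2x$ and Hölder classes, the design can be ignored exactly when $s\le3/2$. Yet the exponent $s/(2s+1)$ remains attainable for larger $s$ by other methods (Antoniadis *et al.* 2014).

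The same designs show that Theorem 2 is false for $s<1+1/\pi$. Proposition 2 below, applied to one interval $(0,\ell)$, gives $M_n\gtrsim n^{-(\sigma+1/p)/(2\sigma+1+\gamma)}$. For $\sigma<1$ and large $\gamma$, this is slower than the rate in (iii).

*Densities bounded above and below.* Let $p=2$. Then $(\mathcal W_\alpha)$ says that $[0,1]$ can be cut into $\lessapprox\tau^{-2/(2s+1)}$ intervals with $E(H,I)\le\tau$. This is a condition of free-knot approximation (DeVore 1998). It holds if the density is piecewise smooth with finitely many jumps.

It can fail for a Hölder continuous density. Take $1<s'<s$ and $H(u)=u+c\sum_{j,k}2^{-j(s'+1/2)}\psi_{jk}(u)$, summing over the interior wavelets, with $c$ small. Then $E(H,I)\gtrsim|I|^{s'+1/2}$, so $(\mathcal W_a)$ requires $a\le s'/(2s'+1)$.

## 5. Proofs

Write $X_i=H(U_i)$, with $U_i$ independent and uniform. Let $\Gamma_n$ be their empirical distribution function, so that $\hat G_n=\Gamma_n\circ G$.

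### 5.1. Proof of Theorem 1

The first tool is a pointwise bound, proved in Section 9.

**Proposition 1.** *Let $\|f\|_\infty\le D$ and $F=f\circ H$. There is an event $\Omega_n$ of probability at least $1-n^{-2p}$, whose complement contributes $O(1/n)$ to $R_n(f)$, on which $\|\hat F\|_\infty\lesssim1$ and the following holds. Whenever $h\le1$ and $E(F,I(u,h))\le t_n$, the polynomial $P=P_{I(u,h)}F$ satisfies*
$$|\hat F(\Gamma_n(u))-P(u)|\lesssim t_nh^{-1/2}. \tag{4}$$
*If moreover $h\ge C_1t_n^2$, for a suitable constant $C_1$, and $\xi=\Gamma_n(u)-u$, then*
$$|\hat F^{(l)}(v)-P^{(l)}(v-\xi)|\lesssim t_nh^{-l-1/2},\qquad v\in I(\Gamma_n(u),h/16),\quad 0\le l\le r. \tag{5}$$

The second tool is a benchmark. Let $\Phi(\tau)$ be the supremum of $(K\ell)^{1/p}\theta$ over all $\theta>0$ and all families of $K\ge1$ distinct open dyadic intervals $S_i\subset[0,1]$ of a common length $\ell$ such that
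$$\theta\le\ell^\sigma K^{-1/\pi},\qquad \mu(S_i)\le\tau^2/\theta^2. \tag{6}$$
Clearly $\Phi(\tau)\ge\tau$, and $\Phi(\lambda\tau)\le\lambda\Phi(\tau)$ for $\lambda\ge1$.

**Proposition 2.** *For every design, $n^{-\alpha}\lesssim\Phi(n^{-1/2})\lesssim M_n\lessapprox\Phi(n^{-1/2})$.*

Let $e_k(f,W)$ be the error of best uniform approximation of $f$ on $W$ by polynomials of degree less than $k$.

**Lemma 1.** *Fix $c\in(0,1)$ and an integer $k$ with $s\le k\le r$. Let $f\in2\mathcal B$ and $\tau\le\theta\le1$. Let $A_\theta$ be the union of the intervals $W$ which satisfy $e_k(f,W)\ge\theta$ and contain an open interval of length $c|W|$ and $\mu$-mass at most $\tau^2/(c\theta^2)$. Then $\theta|A_\theta|^{1/p}\lessapprox\Phi(\tau)$.*

Both statements are proved in Section 6.

To prove Theorem 1, take $f\in\mathcal B$, $x\in[0,1]$, $\theta\in[t_n,1]$ and $h=t_n^2/(2\theta^2)$. Let $W$ be the closure of the interval $\{y\in[0,1]:|G(y)-G(x)|\le h\}$. It contains $x$, and contains $H(v)$ for almost all $v\in I(G(x),h)$. Its interior has mass at most $2h$.

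If $e_1(f,W)<\theta$, then $E(F,I(G(x),h))\le t_n$ and $|P(G(x))-f(x)|\lesssim\theta$. By (4), on $\Omega_n$,
$$\{|\hat f-f|>C\theta\}\subset A_\theta,$$
where $A_\theta$ is defined with $k=1$, $c=1/2$ and $\tau=t_n$. Summing over dyadic $\theta$ gives $R_n(f)\lessapprox\Phi(t_n)\lessapprox M_n$. $\square$

### 5.2. Proof of Theorem 2

For $\sigma>1$, put $\eta=(\sigma-1)(1-2\alpha)p/(p+1)>0$. The next three propositions are proved in Sections 6, 7 and 9.

**Proposition 3.** *If $\sigma>1$ and $(\mathcal W_a)$ holds, then $\Phi(\tau)\lessapprox\tau^{2b}$ with $b=\min\{\alpha,a(1+\eta)\}$.*

**Proposition 4.** *If $\sigma>1$, $a\le\alpha$ and $(\mathcal W_a)$ holds, then $\|\rho_\tau(f\circ H,\cdot)\|_\omega\lessapprox\tau^{2a}$, uniformly over $f\in\mathcal B$.*

**Proposition 5.** *If $p\ge2$, $0<a<r/(2r+1)$ and $R_n(\iota)\lessapprox n^{-a}$, then $(\mathcal W_a)$ holds.*

The implication (i) $\Rightarrow$ (ii) is immediate, and (ii) $\Rightarrow$ (iii) is Proposition 5. Under (iii), inequalities (2) and (4) give $|\hat f(x)-f(x)|\lesssim\bar\rho_{t_n}(f\circ H,G(x))$ on $\Omega_n$. Proposition 4 then yields (i). $\square$

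### 5.3. Proof of Theorem 3

Sufficiency follows from Theorem 2, Proposition 2 and the bound $R_n(\mathcal B)\lesssim1$.

For necessity, note that an open interval of mass at most $1/m$ contains none of $m$ design points with probability at least $1/4$. The estimator is then constant on it. For disjoint intervals $S_i$ of this kind, we obtain
$$\sum_i|S_i|^{p+1}\lesssim R_m(\iota)^p. \tag{7}$$

Consider a family satisfying (6) with $\tau=n^{-1/2}$, and let $m\le n$. If $\theta\ge(m/n)^{1/2}$, then (7) gives $z:=(K\ell)^{1/p}\ell\lesssim R_m(\iota)$. Since $\ell^{1+1/p}\le z\le1$, we have $(K\ell)^{1/p}\theta\le z\ell^{\sigma-1}\le z^{1+\eta}$. If the procedure is near-minimax, Proposition 2 therefore gives, for large $m\le n$,
$$M_n\le(\log n)^C\big\{(m/n)^{1/2}+M_m^{1+\eta}\big\}. \tag{8}$$

Suppose that $M_n\gtrapprox1$ fails, and fix $k_0>2C/\eta$. There are arbitrarily large $m_0$ with $M_{m_0}\le(\log m_0)^{-k_0}=m_0^{-c}$, where $c=k_0\log\log m_0/\log m_0$. Let $m\ge m_0$ satisfy $M_m\le m^{-c}$, and put $n=\lceil m^{1+\eta/2}\rceil$. If $m_0$ is large enough, (8) gives
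$$M_n\le2(\log n)^Cm^{-c(1+\eta)}\le2(\log n)^C(\log m)^{-k_0\eta/2}m^{-c(1+\eta/2)}\le n^{-c}.$$
By induction and monotonicity, $M_n$ decays polynomially.

Thus $R_n(\iota)\lessapprox n^{-a}$ for some $a\in(0,\alpha]$. Propositions 5, 3 and 2 now give
$$R_n(\iota)\lessapprox M_n\lessapprox n^{-\min\{\alpha,a(1+\eta)\}}.$$
After finitely many repetitions we reach $a=\alpha$, and Proposition 5 gives $(\mathcal W_\alpha)$. $\square$

## 6. The minimax risk and the design

### 6.1. Proof of Lemma 1

For disjoint intervals $W_i$ with lengths in $(\ell/2,\ell]$,
$$\|(e_k(f,W_i))_i\|_{l_\pi}\lesssim\ell^\sigma\log(2/\ell). \tag{9}$$
Indeed, level $j$ of the expansion of $f$ contributes $O(2^{-j\sigma})$ if $2^{-j}\le\ell$. Otherwise each of its basis functions meets $O((2^j\ell)^{-1})$ of the $W_i$. By Taylor's formula, the contribution is then
$$O\big((2^j\ell)^{k-1/\pi}2^{-j\sigma}\big)=O\big(\ell^\sigma(2^j\ell)^{k-s}\big).$$

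By (9), the intervals forming $A_\theta$ have length $\gtrsim\tau^{2/\sigma}$. They therefore fall into $O(\log(2/\tau))$ dyadic length classes. In one class, take a maximal disjoint family, with $K$ members. The union of the class has measure at most $3K\ell$, and (9) gives $\theta\lessapprox\ell^\sigma K^{-1/\pi}$. The members contain dyadic intervals of a common length comparable to $\ell$ and of mass at most $\tau^2/(c\theta^2)$. These satisfy (6) with $\theta$ replaced by $\theta/(C\log(2/\tau))$. $\square$

### 6.2. Proof of Proposition 2

The methods here are standard. At least half of the dyadic intervals of length $\ell$ have mass at most $2\ell$. Take either all of those, with $\theta=\ell^s$, or one of them, with $\theta=\ell^\sigma$. Choosing the largest $\ell$ with $2\ell\theta^2\le\tau^2$ shows that $\Phi(\tau)\gtrsim\tau^{2\alpha}$.

Given a family satisfying (6) with $\tau=n^{-1/2}$, choose a wavelet $\psi_{jk_i}$ supported in each $S_i$, with $2^{-j}\asymp\ell$. For small $c$, the functions $c\theta2^{-j/2}\sum_i\pm\psi_{jk_i}$ belong to $\mathcal B$. Changing one sign produces a Kullback divergence of at most $Cc^2n\theta^2\mu(S_i)\le1$. Assouad's argument (Tsybakov 2009, Chapter 2) gives $M_n\gtrsim(K\ell)^{1/p}\theta$.

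For the upper bound we use a multiscale fit, in the spirit of Nemirovski (2000). Let $n_S$ be the number of design points in $S$. Choose $\tilde f\in\mathcal B$ such that
$$\Big|\sum_{X_i\in S}(Y_i-\tilde f(X_i))\Big|\le C(n_S\log n)^{1/2}\quad\text{for all intervals }S,$$
and put $\tilde f=0$ if none exists. With probability $1-O(n^{-2p})$, the true $f$ satisfies these constraints and inequality (14) below holds. In that case $d=\tilde f-f\in2\mathcal B$, and every open interval $S$ contains a point where $|d|\lesssim t_n\mu(S)^{-1/2}$. This is trivial if $\mu(S)\le Ct_n^2$, and otherwise follows from $n_S\ge n\mu(S)/2$.

Fix a power of two which is at least $2r$. Cut each dyadic interval $W$ into that many equal open pieces, and let $\mu_*(W)$ be their least mass. Polynomial interpolation at points in $r$ nonadjacent pieces gives
$$\sup_W|d|\le C_2\{e_r(d,W)+t_n\mu_*(W)^{-1/2}\}.$$
Suppose that $|d(x)|>2C_2\theta$, with $t_n\le\theta\le1$. Take a largest dyadic $W\ni x$ with $e_r(d,W)<\theta$. Then $\mu_*(W)\le t_n^2/\theta^2$. If $W=[0,1]$, this implies $\theta\lesssim\Phi(t_n)$. Otherwise the parent of $W$ shows that $x\in A_\theta$. Lemma 1, summed over dyadic $\theta$, gives $\|d\|_p\lessapprox\Phi(t_n)$. $\square$

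### 6.3. Proof of Proposition 3

Take a family satisfying (6). We may assume that $\theta\ge\tau$. Put $w=K\ell$, $h=\tau^2/\theta^2$ and $\tau_0=\ell h^{1/2}$. Since $\theta\le\ell$, we have $\tau\le\tau_0\le1$. Let $\mathcal T=\{\min(2^i\tau_0,1):i\ge0\}$. Telescoping the projections of $H$ over these levels gives
$$\sup_{I(u,h_{\tau_0}(u))}|P'_{\tau_0,u}|\lesssim\sum_{t\in\mathcal T}t\,h_t(u)^{-3/2}=\sum_{t\in\mathcal T}\rho_t(u)^3t^{-2}.$$

Let $x,x'\in S_i$, $u=G(x)$ and $u'=G(x')$, so that $|u-u'|\le h$. Suppose that $\bar\rho_{\tau_0}\le c\ell$ at both $u$ and $u'$, with $c$ small. Both windows then have radius at least $2h$. Comparing their projections on their intersection and using (2), we get
$$|x-x'|\le Cc\ell+Ch\sum_{t\in\mathcal T}\rho_t(u)^3t^{-2}.$$
If such points $x$ fill half of $S_i$, each has a partner $x'$ at distance at least $\ell/5$. If not, then $\bar\rho_{\tau_0}\circ G>c\ell$ on half of $S_i$. In both cases, on half of $S_i$,
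$$\max_{t\in\mathcal T}\bar\rho_t(G(x))^3t^{-2}\gtrapprox\ell/h=\ell^3\tau_0^{-2}.$$

Hence for some $t\in\mathcal T$ we have $\bar\rho_t\gtrapprox\Delta:=\ell(t/\tau_0)^{2/3}$ on a set of $\omega$-measure $\gtrapprox w$. By $(\mathcal W_a)$ and (3),
$$\max(w,\Delta)^{1/p}\Delta\lessapprox t^{2a}. \tag{10}$$

Now $\theta=(\tau/t)\Delta^{3/2}\ell^{-1/2}$ and $\theta\le\ell^sw^{-1/\pi}$. Taking a geometric mean,
$$w^{1/p}\theta\le(\tau/t)^{2b}\Delta^{3b}\ell^{a_1}w^{a_2},\qquad a_1=s-b(2s+1),\quad a_2=\frac1p-\frac{1-2b}{\pi}.$$
Since $b\le\alpha$, we have $a_1\ge0$, $a_1+a_2=\sigma+1/p-b(2\sigma+1)\ge0$ and $a_2\le1/p$. Also $\ell\le\min(w,\Delta)$. Considering $w\le\Delta$ and $w\ge\Delta$ separately,
$$\ell^{a_1}w^{a_2}\le\max(w,\Delta)^{1/p}\Delta^{a_1+a_2-1/p}.$$
By (10),
$$w^{1/p}\theta\le(\tau/t)^{2b}\max(w,\Delta)^{1/p}\Delta^{1+(\sigma-1)(1-2b)}\lessapprox(\tau/t)^{2b}t^{2a(1+\eta)}\le\tau^{2b}.\qquad\square$$

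## 7. Composition with the quantile function

This section proves Proposition 4. Let $F=f\circ H$. Write $E^*,h^*,\rho^*$ for the quantities of Section 3 defined with polynomials of degree less than $r^2$.

### 7.1. Polynomials of higher degree

Let $\rho_\tau(u)\le\theta\le1$. Put $h=\tau^2/\theta^2\le h_\tau(u)$, $I=I(u,h)$ and $W=H(I)$. The interior of $W$ has mass at most $2h$. Suppose that $e_r(f,W)<\theta$, and let $T$ be a best uniform approximation to $f$ on $W$.

Since $\sigma>1$, $f$ is Lipschitz, uniformly on $\mathcal B$. So $T$ oscillates by $O(|W|)$ on $W$. It follows that $|T'|\lesssim1$ within distance $C|W|$ of $W$, which is where $P_IH$ takes its values on $I$. Consequently
$$E^*(F,I)\le\|f\circ H-T\circ H\|_{\mathbb L_2(I)}+\|T\circ H-T\circ P_IH\|_{\mathbb L_2(I)}\le C_3\tau.$$
This bound is trivial if $W$ is a point.

Thus $\rho^*_{C_3\tau}(F,G(x))>C_3\theta$ implies that $\rho_\tau(G(x))>\theta$ or $x\in A_\theta$. Lemma 1 and Proposition 3 give
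$$\|\rho^*_{C_3\tau}(F,\cdot)\|_\omega\lessapprox\|\rho_\tau\|_\omega+\Phi(\tau)\lessapprox\tau^{2a}. \tag{11}$$

### 7.2. Reduction of the degree

We use an argument of Marchaud type. Let $A>2$, $A\tau\le1$, and
$$h=\min\{h^*_\tau(F,u),h_{A\tau}(F,u)\}.$$
In $\mathbb L_2(I(u,h))$, the function $F$ is within $\tau$ of a polynomial $Q$ of degree less than $r^2$, and within $A\tau$ of one of degree less than $r$. Hence $|Q^{(r)}|\lesssim A\tau h^{-r-1/2}$ on this interval. By Taylor's formula, for $\lambda\ge1$,
$$E(F,I(u,h/\lambda))\le\tau+CA\tau\lambda^{-r-1/2}.$$
For $\lambda=(CA)^{2/(2r+1)}$, we obtain $h_{2\tau}(F,u)\ge h/\lambda$. Therefore
$$\rho_{2\tau}(F,u)\lesssim A^{1/(2r+1)}\rho^*_\tau(F,u)+A^{-2r/(2r+1)}\rho_{A\tau}(F,u).$$

Put $Z(\tau)=\tau^{-2a}\|\rho_\tau(F,\cdot)\|_\omega$. Since $a<r/(2r+1)$, a large fixed $A$ and (11) give
$$Z(2\tau)\le\tfrac12Z(A\tau)+C\log^C(2/\tau).$$
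As $Z$ is bounded on $[1/A,1]$, iteration gives $Z\lessapprox1$. $\square$

## 8. Monotone functions and polynomials

The risk at $\iota$ controls approximations to $H$ in $\mathbb L_p(\omega)$. The windows are defined with Lebesgue measure, and the two measures may be mutually singular. The following lemmas pass from one to the other.

If $H$ is continuous, it maps $\omega=dH$ to Lebesgue measure. For every interval $I$ and polynomial $Q$, it follows that
$$\int_I|H-Q|^p\,d\omega\gtrsim\big(\omega(I)-\operatorname{osc}_IQ\big)_+^{p+1}. \tag{12}$$

**Lemma 2.** *Let $p\ge2$ and let $\mu$ have support $[0,1]$. Let $L\subsetneq[0,1]$ be a closed interval and $Q$ a polynomial of degree less than $r$. Put*
$$d=H-Q,\qquad \mathcal E=\int_L|d|^p\,d\omega,\qquad \delta=\min\{\omega(L),\sup_L|d|\}.$$
*Then for $0<t\le1$, with $C$ depending only on $p$ and $r$,*
$$\int_{\{v:\,I(v,h_t(v))\subset L\}}\rho_t^p\,d\omega\le C\log^C(2/t)\big\{\mathcal E+\delta^{p+1}+t^p|L|^{-p/2}\omega(L)\big\}.$$

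*Proof.* By (3), $h_t\ge t^2$. It is therefore enough to treat the points with $\lambda/2<h_t\le\lambda$, for one dyadic $\lambda$. Cover them by a family of their windows $I$ with bounded overlap. Put $\theta=t\lambda^{-1/2}$. Each window satisfies $\omega(I)\ge\theta$ and $\|d\|_{\mathbb L_2(I)}\ge t$. We must bound $\sum_I\theta^p\omega(I)$.

If $\delta=\omega(L)$, this sum is at most $\sum_I\omega(I)^{p+1}\lesssim\delta^{p+1}$. Assume from now on that $\delta=\sup_L|d|$, and let $d\nu=|Q'(v)|\,dv$. On each interval where $Q$ is monotone, $\int|d|^p(dH-dQ)$ is the increment of $|d|^pd/(p+1)$. Hence
$$\int_L|d|^p\,d\nu\lesssim\mathcal E+\delta^{p+1}. \tag{13}$$
By (12), the windows with $\omega(I)\ge2\nu(I)$ contribute $O(\mathcal E)$. For the others, which exist only if $Q$ is nonconstant, it suffices to bound the sum of
$$\varphi(I):=t^p|I|^{-p/2}\nu(I).$$

Let $\mathcal Z$ be the set of real parts of the zeros of $Q'$. Call an interval *regular* if its distance to $\mathcal Z$ is at least its length. On a regular interval, $|Q'|$ varies by a factor of at most $2^r$. Hölder's inequality then gives
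$$\varphi(I)\big(\|d\|_{\mathbb L_2(I)}/t\big)^p\lesssim\int_I|d|^p\,d\nu.$$
With (13), this settles the regular windows.

Only $O(1)$ windows remain. From such a window $I$, remove the points within $ct^2$ of $\mathcal Z$. Since $|d|\le1$, this removes at most $t^2/2$ from $\int_Id^2$ when $c$ is small. The rest is a union of $O(\log(2/t))$ regular intervals. One of them, $I'$, satisfies $\int_{I'}d^2\gtrsim t^2/\log(2/t)$. Thus
$$\varphi(I')\lesssim\log^{p/2}(2/t)\,(\mathcal E+\delta^{p+1}).$$

Fix $z\in I'$. For every interval $I''\ni z$,
$$\varphi(I'')\asymp t^p\sum_{l=1}^{r-1}|Q^{(l)}(z)|\,|I''|^{l-p/2}.$$
Each term is monotone in $|I''|$, and $I'\subset I\subset L$. Hence $\varphi(I)\lesssim\varphi(I')+\varphi(L)$. Finally, $\nu(L)\lesssim\operatorname{osc}_LQ\le\omega(L)+2\delta\le3\omega(L)$. $\square$

The term $\delta^{p+1}$ can exceed $\mathcal E$, because $H$ may follow $Q$ and then become constant. The next lemma shows that a wavelet detects such a corner, and that this wavelet is not small in $\mathbb L_1(\omega)$.

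**Lemma 3.** *There is $\epsilon\in(0,1/2)$, depending only on $p$, $r$ and the basis, with the following property. Let $H:[0,1]\to[0,1]$ be continuous and nondecreasing, and let $Q$ be a polynomial of degree less than $r$, such that*
$$H(1)-H(0)\ge\frac1{2r},\quad \|Q\|_\infty\le2,\quad \|H-Q\|_\infty\ge1,\quad \int|H-Q|^p\,dH\le\epsilon.$$
*Then for all $\lambda\in[1,2]$ and $\xi\in\mathbb R$ there are integers $j_0\le j\le1/\epsilon$ and $k$ such that $\chi(v)=\psi(2^j(\lambda v+\xi)-k)$ is supported in $[2N2^{-j},1-2N2^{-j}]$ and*
$$\Big|\int H\chi\,dv\Big|\ge\epsilon,\qquad \int|\chi|\,dH\ge\epsilon.$$

*Proof.* Otherwise there are counterexamples $(H_i,Q_i,\lambda_i,\xi_i)$ with $\epsilon_i\to0$. We may take $\xi_i\in[0,1]$ and assume that $Q_i,\lambda_i,\xi_i$ converge to $Q,\lambda,\xi$. By (12),
$$|H_i(v)-H_i(v')|\lesssim|v-v'|+\epsilon_i^{1/(p+1)}.$$
So a subsequence converges uniformly to a continuous nonconstant $H$, and $dH_i\to dH$ weakly.

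We have $H=Q$ on the support $\mathcal S$ of $dH$, so $Q$ is nonconstant. Also $\mathcal S\ne[0,1]$, since $\|H-Q\|_\infty\ge1$. The polynomial $Q$ takes equal values at the two ends of each gap between points of $\mathcal S$. By Rolle's theorem there are finitely many gaps. As $\mathcal S$ has no isolated points, there is $z\in(0,1)$ such that, near $z$, $H$ is constant on one side and equals $Q$ on the other. In particular, $H$ is not $C^r$ near $z$.

There are therefore functions $\chi$, supported in arbitrarily small neighbourhoods of $z$, with $\int H\chi\ne0$. Otherwise the wavelet expansion of $H$ on the line would reduce, near $z$, to a finite sum of $C^r$ functions.

For such a $\chi$ we have $\int(H-H(z))\chi\ne0$. So $\chi$ does not vanish identically on the side where $dH=Q'\,dv$, and $\int|\chi|\,dH>0$. The same pair $(j,k)$ then works for all large $i$, a contradiction. $\square$

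## 9. The probability bounds

We have $Y=F_n+\text{noise}$, where $F_n(v)=F(U_{(\lceil nv\rceil)})$. Given the $U_i$, the variance of $\int Yg$ is $\|\bar g\|_2^2/n$, where $\bar g$ is obtained by averaging $g$ over the $n$ cells. For $g\in V_J$,
$$\|g-\bar g\|_2\le\|g'\|_2/n\lesssim\|g\|_2/\log n.$$
The empirical coefficients are thus conditionally Gaussian, and the eigenvalues of their covariance matrix lie in $[1/(2n),1/n]$.

### 9.1. Proof of Proposition 1

Let $\Omega_n$ be the event on which three statements hold. First, the noise in every empirical coefficient is at most $C_0t_n$ in modulus. Second, for all $u,v\in[0,1]$,
$$|\Gamma_n(v)-\Gamma_n(u)-(v-u)|\le C_0t_n\max(|v-u|,t_n^2)^{1/2}. \tag{14}$$
Third, for all intervals $I\subset[0,1]$ with endpoints in $\mathbb Z/n$,
$$\frac1n\sum_{U_i\in I}(F-P_IF)^2(U_i)\le2E(F,I)^2+C_0t_n^2. \tag{15}$$
Gaussian tails, Bernstein's inequality and a union bound give $\mathbb P(\Omega_n^c)\le n^{-2p}$ for large $C_0$. Inequality (14) extends from the grid by monotonicity.

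If $\zeta$ is the largest modulus of a noise coefficient, then
$$\|\hat F\|_\infty\lesssim\|\Pi_JF_n\|_\infty+2^{J/2}(t_n+\zeta)\lesssim1+\zeta/t_n.$$
The right side has bounded moments of every order. This gives the assertions about $\Omega_n^c$ and $\|\hat F\|_\infty$, and proves (4) for $h<C_1t_n^2$.

Let $h\ge C_1t_n^2$, with $C_1$ large. The largest grid interval in $I(u,h)$ contains $I(u,h/2)$. On it, the projection of $F$ differs from $P$ by $O(t_nh^{-1/2})$. By (14) and (15),
$$\frac1n\sum_{U_i\in I(u,h/2)}(F-P)^2(U_i)\lesssim t_n^2.$$
Put $\hat u=\Gamma_n(u)$. For $v\in I(\hat u,h/8)$, $v>0$, inequality (14) shows that $U_{(\lceil nv\rceil)}$ lies in $I(u,h/2)$ and within $O(t_nh^{1/2})$ of $v-\xi$. Since $|P'|\lesssim1/h$ on $[u-h,u+h]$,
$$\|F_n-P(\cdot-\xi)\|_{\mathbb L_2(I(\hat u,h/8))}\le C_4t_n, \tag{16}$$
with $C_4$ independent of $\kappa$. Take $\kappa>C_0+C_4$.

Let $j_1\ge j_0$ be the first level with $N2^{-j_1}\le h/16$. Then $j_1\le J$ and $2^{-j_1}\asymp h$. By (16), every wavelet of level at least $j_1$ which meets $I(\hat u,h/16)$ is discarded. On this interval, therefore,
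$$\hat F-P(\cdot-\xi)=\Pi_{j_1}\big(F_n-P(\cdot-\xi)\big)+\Pi_{j_1}(\hat F-F_n).$$
By (16), the first term is locally a combination of the $\phi_{j_1k}$ with coefficients $O(t_n)$. The second is a combination of the $\phi_{j_0k}$ and of wavelets of level below $j_1$, also with coefficients $O(t_n)$. This proves (5), and hence (4). $\square$

### 9.2. Proof of Proposition 5

By (7), an open interval of mass $h$ has length $\lesssim h^{c_0}$, where $c_0=a/2$. So $\mu$ has support $[0,1]$, and $\omega(I)\lesssim|I|^{c_0}$. By (3),
$$\rho_\tau\lesssim h_\tau^{c_0},\qquad h_\tau\gtrsim\tau^{2/(1+2c_0)}. \tag{17}$$

Let $\tau$ be small, and choose $n$ with $\tau\le t_n\le2\tau$. With a constant $k_0>0$ to be fixed later, put
$$\Lambda=\log^{k_0}(1/\tau),\qquad t=\tau\Lambda^{-r-1/2}.$$
We shall bound $\|\rho_t\|_\omega$ in terms of $\|\rho_\tau\|_\omega$.

Starting from $u_0=0$, put $h_i=h_\tau(u_i)$ and $u_{i+1}=u_i+h_i/\Lambda$, as long as these points lie in $[0,1]$. The intervals $I(u_i,h_i/\Lambda)$ cover $[0,1]$. Since $h_\tau$ is 1-Lipschitz, the intervals $L_i=I(u_i,2h_i/\Lambda)$ have bounded overlap, and $\rho_\tau\asymp\rho_\tau(u_i)$ on $L_i$.

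If $v\in I(u_i,h_i/\Lambda)$, then either $I(v,h_t(v))\subset L_i$ or $\rho_t(v)\le\Lambda^{-r}\rho_\tau(u_i)$. Moreover, $t|L_i|^{-1/2}\le\Lambda^{-r}\rho_\tau(u_i)$. For any polynomials $Q_i$ of degree less than $r$, Lemma 2 applied to the pairs $(L_i,Q_i)$ gives
$$\|\rho_t\|_\omega^p\le C\log^C(2/t)\Big\{\sum_i\mathcal E_i+\sum_i\delta_i^{p+1}+\Lambda^{-rp}\|\rho_\tau\|_\omega^p\Big\}. \tag{18}$$

#### 9.2.1. Bounds for the $\mathcal E_i$

Take $f=\iota$, and fix an outcome in $\Omega_n$ for which $\|\hat f-\iota\|_p\le2R_n(\iota)$. Let $T_i$ be the Taylor polynomial of degree $r-1$ of $\hat F$ at $\Gamma_n(u_i)$. Put
$$Q_i(v)=T_i\big(v+\Gamma_n(u_i)-u_i\big).$$

By (17), $h_i/\Lambda\ge C_1t_n^2$. Inequality (5) gives $|\hat F^{(r)}|\lesssim\rho_\tau(u_i)h_i^{-r}$ within $h_i/16$ of $\Gamma_n(u_i)$. Together with (17) and $\omega(I)\lesssim|I|^{c_0}$, it also gives $|T_i'|\lesssim h_i^{c_0-1}$ within $h_i$ of that point. For $v\in L_i$, Taylor's formula and (14) now yield
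$$|\hat F(\Gamma_n(v))-Q_i(v)|\lesssim\rho_\tau(u_i)(\Lambda^{-r}+h_i^{c_0})\lesssim\Lambda^{-r}\rho_\tau(u_i)+\tau\Lambda^{r/(2c_0)}.$$
The last step distinguishes $h_i^{c_0}\le\Lambda^{-r}$ from the opposite case.

Since $\|\hat F\circ\Gamma_n-H\|_\omega=\|\hat f-\iota\|_p$, we obtain
$$\Big(\sum_i\mathcal E_i\Big)^{1/p}\lesssim R_n(\iota)+\Lambda^{-r}\|\rho_\tau\|_\omega+\tau\Lambda^{r/(2c_0)}. \tag{19}$$
From now on the $Q_i$ are fixed polynomials.

#### 9.2.2. Bounds for the $\delta_i$

We need only consider the indices with $\delta_i>0$ and $\mathcal E_i\le\epsilon\delta_i^{p+1}$. Fix one, and drop the subscript.

*Locating a corner.* Choose a closed subinterval of $L$ with $\omega$-measure $\delta$ which contains a point where $|H-Q|\ge\delta$. Let $[y,y+\delta]$ be its image under $H$. The part of this subinterval where $y-\delta\le Q\le y+2\delta$ has at most $r$ components. The remaining part has $\omega$-measure at most $\epsilon\delta$.

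So one component $L'=[v_0,v_0+w]$ has $\omega(L')\ge\delta/(2r)$. It contains a point where $|H-Q|\ge\delta$, namely the original point or one of its own endpoints. Lemma 3 therefore applies to $(H(v_0+w\,\cdot)-y)/\delta$ and $(Q(v_0+w\,\cdot)-y)/\delta$.

The functions $\chi$ of that lemma have $\|\chi\|_2\le1$ and are orthogonal to the polynomials of degree less than $r$. Hence
$$\epsilon\delta w^{1/2}\le E(H,L')\le\tau.$$
With a small constant $c_1\le\epsilon$, choose a power of two $m$ such that
$$\tfrac12c_1\delta w^{1/2}\le t_m\le c_1\delta w^{1/2}. \tag{20}$$
Then $m\ge n$.

*A large coefficient.* Consider a new sample of size $m$, with $f=\iota$. Condition on values of the $U_i$ satisfying (14). For $v\in L'$,
$$\Gamma_m(v)=\Gamma_m(v_0)+v-v_0+O(c_1w). \tag{21}$$
Apply Lemma 3 with $\lambda=2^{j'}w\in[1,2)$, $j'$ an integer, and $\xi=2^{j'}\Gamma_m(v_0)$. Let $g=2^{(j+j')/2}\psi(2^{j+j'}\cdot-k)$ be the resulting wavelet. For small $c_1$, (20) and (21) show that $g$ is an interior element of the basis, of a level used by the estimator. They also show that it is supported in $(\Gamma_m(v_0),\Gamma_m(v_0+w))$.

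Let $\Psi$ be the compactly supported primitive of $g$. Here $F_m(v)=\int_0^11\{\hat G_m(x)<v\}\,dx$, so the mean of the coefficient $\int Yg$ is
$$\beta=\int F_mg=-\int_{L'}\Psi(\Gamma_m(v))\,d\omega(v).$$
We have $|g|\lesssim w^{-1/2}$, $|g'|\lesssim w^{-3/2}$ and $\omega(L')\le\delta$. Substituting (21) and using Lemma 3, after an integration by parts for $\beta$, we get
$$|\beta|\ge(\epsilon-Cc_1)\delta w^{1/2},\qquad \int_{L'}|g\circ\Gamma_m|\,d\omega\ge(\epsilon-Cc_1)\delta w^{-1/2}. \tag{22}$$
Fix $c_1$ so small that $Cc_1\le\epsilon/2$ and $\kappa c_1\le\epsilon/2$. Then $|\beta|\ge\kappa t_m$.

*The cost of this coefficient.* Given all the other empirical coefficients, $\int Yg$ is Gaussian with variance at least $1/(2m)$. Its conditional mean is distributed symmetrically about $\beta$, so it has modulus at least $\kappa t_m$ with probability at least $1/2$. In that case the coefficient is kept with conditional probability at least $1/2$. Its conditional density is $O(m^{1/2})$. Whatever the other terms of (1), it follows that
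$$\mathbb E\big(|\hat f(x)-x|\ \big|\ U_1,\dots,U_m\big)\gtrsim m^{-1/2}|g(\hat G_m(x))|.$$

Integrate over $H(L')$, use (22) and (20), and then average over the $U_i$. This gives
$$\int_{H(L')}\mathbb E|\hat f(x)-x|\,dx\gtrsim\delta^2(\log m)^{-1/2}.$$
Since $|H(L')|\le\delta$, Hölder's inequality yields
$$\delta^{p+1}\lesssim(\log m)^{p/2}\int_{H(L')}\mathbb E|\hat f(x)-x|^p\,dx.$$
The intervals $H(L')$ have bounded overlap almost everywhere. Summing first over the indices with a given $m$, and then over $m$, we obtain
$$\sum_i\delta_i^{p+1}\lesssim\sum_i\mathcal E_i+\sum_{m=2^l\ge n}(\log m)^{p/2}R_m(\iota)^p. \tag{23}$$
By hypothesis, the last sum is $\lessapprox\tau^{2ap}$.

#### 9.2.3. End of the proof

Combine (18), (19) and (23). For all small $\tau$,
$$\|\rho_t\|_\omega\le\log^{C_5}(1/\tau)\,\Lambda^{-r}\|\rho_\tau\|_\omega+\log^{C_6}(1/\tau)\,\tau^{2a},$$
where $C_5$ does not depend on $k_0$. Choose $k_0$ so that $k_0\{r-a(2r+1)\}>C_5$. Then $Z(\tau)=\tau^{-2a}\|\rho_\tau\|_\omega$ satisfies
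$$Z(t)\le\tfrac12Z(\tau)+\log^C(1/t).$$
Every small $t$ arises in this way from some $\tau\ge2t$, and $Z$ is bounded on compact subsets of $(0,1]$. Iteration gives $Z\lessapprox1$, which is $(\mathcal W_a)$. $\square$
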